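# A Short Proof of the Limit Theory for the Power-Enhanced CUSUM Test in High-Dimensional Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Shang test for mean breaks in a large panel of functional time series by adding a power enhancement component to a CUSUM statistic. We give a short proof of their main theorem, which identifies the null limit of the statistic and establishes consistency of the test. The proof treats the CUSUM statistic as a seminorm and the error process one lag at a time. Beyond elementary inequalities, it uses only Doob's inequality and Donsker's theorem in finite dimensions. It also removes the restriction that the number of subjects grow polynomially in the sample size. The original assumptions leave the mode of convergence of the long-run covariance unspecified, and we show that the trace convergence used here is necessary for the theorem.

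*Keywords*: CUSUM, functional time series, Orlicz norm, power enhancement, structural breaks.

## 1 Introduction

Tests for a break in the mean of a functional time series either work with a few principal component scores (e.g., Berkes et al., 2009) or apply the CUSUM transform to whole curves (e.g., Horváth, Kokoszka and Rice, 2014; Aue, Rice and Sönmez, 2018). Li, Li and Shang (2024), henceforth LLS, extend the second approach to $N$ correlated series of length $T$. The CUSUM statistic of the cross-sectional average can miss breaks that are sparse or cancel out. LLS therefore add a power enhancement (PE) component in the sense of Fan, Liao and Yao (2015). Their Theorem 1 says that this addition preserves the classical null limit and makes the test consistent against a break in a single series.

The proof in LLS rests on two propositions, each starting from a Beveridge–Nelson decomposition. The first uses an invariance principle and a Burkholder–Rosenthal inequality in Hilbert space. The second uses the latter inequality again, truncates and recentres the innovations, and applies a Bernstein inequality in Hilbert space. It requires $N=O(T^\kappa)$. We know of no other proof. Later work concerns different statistics: Tang, Zhuang and Zhou (2026) average the squared subject-wise CUSUM norms, and Bücher and Decker (2026) take their maximum.

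Our proof needs neither the truncation nor the three Hilbert-space theorems. It uses two observations. First, the square root of the CUSUM statistic is a seminorm of the data, so the triangle inequality separates signal from noise, one lag from another, and finitely many coordinates from the rest. Second, each CUSUM value of a subject's errors is a series, over lags, of weighted sums of independent innovations. A one-step estimate bounds the sub-Gaussian norm of each sum, and these norms add over lags. No remainder term is left to control uniformly over subjects, so no relation between $N$ and $T$ is needed.

The ingredients have precedents. Sub-Gaussian bounds for independent sums in Hilbert space are known (Pinelis and Sakhanenko, 1986; Juditsky and Nemirovski, 2008; Milz, 2021, Theorem 1). We prove the one we need by an induction similar to the exponential-moment recursions used for stochastic gradient methods (e.g., Liu et al., 2023). Transferring limit theorems from innovations to summable linear processes is the theme of Peligrad and Utev (2006). Our telescoping identity is the one behind the Beveridge–Nelson decomposition (Phillips and Solo, 1992), and projection on leading eigenfunctions is a classical device.

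Section 2 sets out the model, and Section 3 states the main theorem. Section 4 gives a by-product on break point estimation, and Section 5 concludes. Appendices A and B contain the proofs. Appendix C, on which the theorems do not depend, justifies our reading of the assumptions. All statements about LLS refer to their arXiv version of April 2023. We write $\mathscr H$ for the space of square-integrable functions on a bounded set $\mathbb C$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator norm is $\|\cdot\|_O$, and $\|Y\|_{L_p}=(\mathsf E\|Y\|^p)^{1/p}$.

## 2 Model and assumptions

The observations are random elements of $\mathscr H$ given by
$$X_{it}=\nu_{it}+\epsilon_{it},\qquad \nu_{it}=\mu_i+\delta_iI(t>\tau_i),\qquad 1\le i\le N,\ \ 1\le t\le T,\tag{2.1}$$
where $\mu_i,\delta_i\in\mathscr H$ and $\tau_i\in\{1,\dots,T\}$ are non-random. The null hypothesis $H_0$ is that every $\delta_i$ vanishes.

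**Assumption 1.** *The following hold with constants that do not depend on $N$.*

*(i) The vectors $(\eta_{1t},\dots,\eta_{Nt})$ are centred and i.i.d. over $t\in\mathbb Z$, and*
$$\epsilon_{it}=\sum_{j\ge0}\mathbf A_{ij}\eta_{i,t-j},\qquad a_0+\sum_{j\ge1}ja_j\le C_A,\qquad a_j:=\max_{i\le N}\|\mathbf A_{ij}\|_O .\tag{2.2}$$

*(ii) For some $c_\eta>0$, $\ \sup_i\mathsf E\exp(c_\eta\|\eta_{it}\|^2)<\infty$.*

*(iii) For all continuous linear operators $\mathbf B_1,\dots,\mathbf B_N$,*
$$\Big\|N^{-1/2}\sum_{i=1}^N\mathbf B_i\eta_{it}\Big\|_{L_3}\le C_B\max_{i\le N}\|\mathbf B_i\|_O.\tag{2.3}$$

*(iv) The covariance operator $\widetilde\Omega_N$ of $\widetilde\eta_t=N^{-1/2}\sum_{i\le N}\sum_{j\ge0}\mathbf A_{ij}\eta_{it}$ converges to a positive definite operator $\widetilde\Omega$, in the sense that*
$$\langle\widetilde\Omega_Nf,g\rangle\to\langle\widetilde\Omega f,g\rangle\quad\text{for all }f,g\in\mathscr H,\tag{2.4}$$
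$$\operatorname{tr}\widetilde\Omega_N\to\operatorname{tr}\widetilde\Omega.\tag{2.5}$$

The series defining $\epsilon_{it}$ converges absolutely with probability one, and $\operatorname{tr}\widetilde\Omega_N\le C_A^2C_B^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\widetilde\Omega$, with orthonormal eigenfunctions $\psi_k$. For independent standard Brownian bridges $B_k$, put
$$L=\sup_{0\le x\le1}\sum_{k\ge1}\lambda_kB_k^2(x).$$
This variable has finite mean because $\sum_k\lambda_k<\infty$.

Assumption 1 is that of LLS with its implicit conventions written out. Three of these appear in their proofs: independence of the whole innovation vectors over time (before their (B.4)), the bound on $a_0$ (in their (B.7)), and uniformity in (ii) (after their (B.11)).

The fourth concerns (iv), where LLS ask that the covariance kernels converge without naming a mode of convergence. The kernels are bounded in $L^2(\mathbb C^2)$, so even almost-everywhere convergence gives (2.4). For continuous kernels, (2.5) is the same limit integrated along the diagonal, and it holds, for instance, under uniform convergence. Pointwise convergence alone does not imply (2.5). Appendix C shows, however, that the theorem of LLS is false whenever (2.5) fails. This condition thus excludes no model for which their theorem holds.

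## 3 Testing structural breaks

For a sequence $y=(y_1,\dots,y_T)$ in $\mathscr H$, define
$$\Gamma_t(y)=\frac1{\sqrt T}\sum_{s=1}^T\Big\{I(s\le t)-\frac tT\Big\}y_s,\qquad |y|_T=\max_{1\le t\le T}\|\Gamma_t(y)\|.$$
The squares of the weights in $\Gamma_t$ sum to $(t/T)(1-t/T)\le1$. The map $|\cdot|_T$ is a seminorm which vanishes on constant sequences and satisfies
$$|y|_T\le\frac2{\sqrt T}\max_{1\le t\le T}\Big\|\sum_{s=1}^ty_s\Big\|.\tag{3.1}$$

Write $X_i,\nu_i,\epsilon_i$ for the sequences of subject $i$, and $\widetilde X,\widetilde\nu,\widetilde\epsilon$ for their averages over the $N$ subjects. The statistic of LLS is $\widehat Z_{NT}=Z_{NT}+Z_{NT}^\diamond$, where
$$Z_{NT}=N|\widetilde X|_T^2,\qquad Z_{NT}^\diamond=\sqrt{N\vee T}\,\sum_{i=1}^NI\big(|X_i|_T^2>\xi_{NT}\big).$$
They take $\xi_{NT}=c_\xi\ln(N\vee T)\ln\ln(N\vee T)$ with $c_\xi>0$. We allow this or any other threshold with
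$$\xi_{NT}/\ln(NT)\to\infty.\tag{3.2}$$
With $\omega_{Ti}=(\tau_i/T)\wedge(1-\tau_i/T)$, the two alternatives of interest are
$$\max_{i\le N}\,T\omega_{Ti}^2\|\delta_i\|^2/\xi_{NT}\to\infty\tag{3.3}$$
and
$$N|\widetilde\nu|_T^2\to\infty.\tag{3.4}$$

**Theorem 1.** *Let Assumption 1 and (3.2) hold.*

*(i) Under $H_0$, $\widehat Z_{NT}\xrightarrow{d}L$ as $N,T\to\infty$ jointly.*

*(ii) Under (3.3), $\mathsf P(Z_{NT}^\diamond\ge\sqrt{N\vee T})\to1$ as $T\to\infty$, whether or not $N$ diverges. Under either (3.3) or (3.4), $\mathsf P(\widehat Z_{NT}\ge z_\alpha)\to1$ as $N,T\to\infty$ jointly, where $z_\alpha$ is the upper $\alpha$-quantile of $L$.*

This is Theorem 1 of LLS without the condition $N=O(T^\kappa)$. Condition (3.3) is their (3.8). Their (3.9) reads $|\widetilde\nu|_T^2\to\infty$, so (3.4) is weaker by a factor $N$.

Their display (3.9) centres with $x$, whereas their proof and the statistic use $\lfloor Tx\rfloor/T$. With $x$, the supremum of the norm in that display is at most $2|\widetilde\nu|_T+T^{-1/2}\|\widetilde\nu_1\|$. The last term involves only the average of the $\mu_i$, on which the statistic does not depend.

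## 4 Estimating break points

LLS estimate the set $\mathcal C_\bullet=\{i:\delta_i\ne0\}$ by $\widehat{\mathcal C}_\bullet=\{i:|X_i|_T^2\ge\xi_{NT}\}$, and the break point $\tau_i$ by a maximiser $\widehat\tau_i$ of $t\mapsto\|\Gamma_t(X_i)\|$. The tail bound behind Theorem 1 also covers these estimators.

**Theorem 2.** *Let Assumption 1(i)–(ii) and (3.2) hold, and suppose that $\min_{i\in\mathcal C_\bullet}T\omega_{Ti}^2\|\delta_i\|^2/\xi_{NT}\to\infty$. Then, as $T\to\infty$,*
$$\mathsf P(\widehat{\mathcal C}_\bullet=\mathcal C_\bullet)\to1\qquad\text{and}\qquad\max_{i\in\mathcal C_\bullet}\omega_{Ti}^2\|\delta_i\|^2\,|\widehat\tau_i-\tau_i|=O_P(\ln(NT)).$$

When $\omega_{Ti}\|\delta_i\|$ is bounded away from zero, this implies the rate $o_P([\ln(N\vee T)]^{1+\zeta})$, $\zeta>0$, in Theorem 2 of LLS. Bücher and Decker (2026, Theorem 3.5) give related non-asymptotic localisation bounds for sub-exponential innovations.

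## 5 Conclusion

The limit theory of the power-enhanced CUSUM test follows from the triangle inequality, one exponential-moment estimate and a finite-dimensional limit theorem. The PE component is controlled by Assumption 1(i)–(ii) alone, for any number of subjects and any contemporaneous dependence among them. Cross-sectional conditions enter only through the CUSUM statistic of the average. We have not revisited the results of LLS on latent groups.

## Appendix A: Proofs of the main results

The theorems follow from two propositions about the errors, both proved in Appendix B.

**Proposition A.1.** *Under Assumption 1, $N|\widetilde\epsilon|_T^2\xrightarrow{d}L$ as $N,T\to\infty$ jointly.*

**Proposition A.2.** *Under Assumption 1(i)–(ii), there is a constant $K$ such that, for all $i$, $T$, $z>0$ and real weights with $\sum_{s=1}^Tw_s^2\le1$,*
$$\mathsf P\Big(\Big\|\sum_{s=1}^Tw_s\epsilon_{is}\Big\|^2>z\Big)\le e^{1-z/K}.$$

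**Proof of Theorem 1.** Let $\Lambda$ be the event $\{\max_i|\epsilon_i|_T^2\le\xi_{NT}\}$. Proposition A.2, a union bound over $i$ and $t$, and (3.2) give
$$1-\mathsf P(\Lambda)\le NTe^{1-\xi_{NT}/K}\to0.$$

(i) Under $H_0$ the means are constant in time. Hence $Z_{NT}=N|\widetilde\epsilon|_T^2$, and $Z_{NT}^\diamond=0$ on $\Lambda$. Proposition A.1 gives the limit.

(ii) Direct summation gives
$$\Gamma_t(\nu_i)=-d_{it}\delta_i,\qquad d_{it}=\frac{t\wedge\tau_i-t\tau_i/T}{\sqrt T}\ge0,\qquad d_{i\tau_i}\ge\tfrac12\sqrt T\,\omega_{Ti}.\tag{A.1}$$
On $\Lambda$, therefore,
$$|X_i|_T\ge\tfrac12\sqrt T\,\omega_{Ti}\|\delta_i\|-\xi_{NT}^{1/2}>\xi_{NT}^{1/2}\quad\text{whenever}\quad T\omega_{Ti}^2\|\delta_i\|^2>16\,\xi_{NT}.\tag{A.2}$$
Under (3.3) such an $i$ eventually exists, and then $\widehat Z_{NT}\ge Z_{NT}^\diamond\ge\sqrt{N\vee T}\to\infty$ on $\Lambda$. Under (3.4),
$$\widehat Z_{NT}^{1/2}\ge\sqrt N|\widetilde\nu|_T-\sqrt N|\widetilde\epsilon|_T\xrightarrow{P}\infty,$$
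since the last term is $O_P(1)$ by Proposition A.1. $\square$

**Proof of Theorem 2.** Put $R^2=2K\ln(NT)$. The squared weights of $\Gamma_{\tau_i}-\Gamma_t$ sum to at most $|t-\tau_i|/T$. By Proposition A.2, with probability at least $1-2e/(NT)$,
$$\|\Gamma_t(\epsilon_i)\|\le R,\qquad\|\Gamma_{\tau_i}(\epsilon_i)-\Gamma_t(\epsilon_i)\|\le R\sqrt{|t-\tau_i|/T}\qquad\text{for all }i,t.$$
Work on this event with $T$ large. Then $R^2<\xi_{NT}$, which together with (A.2) gives $\widehat{\mathcal C}_\bullet=\mathcal C_\bullet$.

Fix $i\in\mathcal C_\bullet$, put $\rho=\omega_{Ti}\|\delta_i\|$, and suppose that $h=|t-\tau_i|>9R^2/\rho^2$. By (A.1),
$$(d_{i\tau_i}+d_{it})\|\delta_i\|\ge\tfrac12\sqrt T\rho\ge6R,\qquad(d_{i\tau_i}-d_{it})\|\delta_i\|\ge\rho h/\sqrt T\ge3R\sqrt{h/T}.$$
So the vectors $\Gamma_{\tau_i}(X_i)\pm\Gamma_t(X_i)$ are positive multiples of $v+p_\pm$, where $v=-\delta_i/\|\delta_i\|$ and $\|p_\pm\|\le1/3$. As in LLS, we use that their inner product equals $\|\Gamma_{\tau_i}(X_i)\|^2-\|\Gamma_t(X_i)\|^2$. It is positive, because $\langle v+p_+,v+p_-\rangle\ge1-\frac23-\frac19>0$. Thus $t$ is not a maximiser, and $\rho^2|\widehat\tau_i-\tau_i|\le9R^2$. $\square$

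## Appendix B: Proofs of the propositions

We use two textbook results.

*Doob's inequality.* Independent centred elements $Y_s$ of $\mathscr H$ satisfy $\mathsf E\max_{t\le T}\|\sum_{s\le t}Y_s\|^2\le4\sum_{s\le T}\mathsf E\|Y_s\|^2$.

*Donsker's theorem for arrays in $\mathbb R^m$* (Prokhorov, 1956; Ethier and Kurtz, 1986, Chapter 7, Theorem 1.4). Suppose each row of an array consists of $T$ i.i.d. centred vectors, where $T\to\infty$, the third absolute moments stay bounded and the covariance matrices converge to $\Sigma$. Then the polygonal partial-sum process, divided by $\sqrt T$, converges weakly in $C([0,1],\mathbb R^m)$ to Brownian motion with covariance $\Sigma$.

**Proof of Proposition A.1.** We replace $\sqrt N\widetilde\epsilon$ by the i.i.d. sequence $\widetilde\eta$, and then $\widetilde\eta$ by its first $m$ coordinates.

Let $U_{js}=N^{-1/2}\sum_i\mathbf A_{ij}\eta_{is}$, so that $\sqrt N\widetilde\epsilon_s=\sum_jU_{j,s-j}$ and $\widetilde\eta_s=\sum_jU_{js}$. For each lag the difference telescopes:
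$$\sum_{s=1}^t(U_{j,s-j}-U_{js})=\sum_{l=0}^{j-1}(U_{j,-l}-U_{j,t-l}).$$
Bounding a maximum of cubes by their sum and using (2.3), we get $\mathsf E\max_{0\le t\le T}\|U_{j,t-l}\|\le(T+1)^{1/3}C_Ba_j$. Hence, by (3.1) and (2.2),
$$\mathsf E\big|\sqrt N\widetilde\epsilon-\widetilde\eta\big|_T\le\frac{4C_B(T+1)^{1/3}}{\sqrt T}\sum_jja_j\to0.\tag{B.1}$$

Let $\Pi_m$ be the orthogonal projection on the span of $\psi_1,\dots,\psi_m$. By (3.1), Doob's inequality, (2.4) and (2.5),
$$\mathsf E|\widetilde\eta-\Pi_m\widetilde\eta|_T^2\le16\Big(\operatorname{tr}\widetilde\Omega_N-\sum_{k\le m}\langle\widetilde\Omega_N\psi_k,\psi_k\rangle\Big)\to16\sum_{k>m}\lambda_k.\tag{B.2}$$

By (2.3) and (2.4), Donsker's theorem applies to the coordinates of $\Pi_m\widetilde\eta_s$, with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Applying the continuous functional $g\mapsto\sup_x\|g(x)-xg(1)\|$ gives
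$$|\Pi_m\widetilde\eta|_T\xrightarrow{d}L_m^{1/2},\qquad L_m=\sup_{0\le x\le1}\sum_{k\le m}\lambda_kB_k^2(x).$$
For bounded $f$ with Lipschitz constant one, (B.1), (B.2) and the triangle inequality now yield
$$\limsup_{N,T\to\infty}\Big|\mathsf Ef\big(\sqrt N|\widetilde\epsilon|_T\big)-\mathsf Ef\big(L_m^{1/2}\big)\Big|\le4\Big(\sum_{k>m}\lambda_k\Big)^{1/2}.$$
As $m\to\infty$, the right side tends to zero and $L_m\uparrow L$. $\square$

**Proof of Proposition A.2.** Consider the Orlicz norm
$$\sigma(Y)=\inf\{c>0:\ \mathsf E\exp(\|Y\|^2/c^2)\le e\}.$$
By convexity it obeys the triangle inequality, also for series, and clearly $\sigma(\mathbf AY)\le\|\mathbf A\|_O\,\sigma(Y)$. Jensen's inequality shows that $\sigma_0=\sup_i\sigma(\eta_{it})$ is finite under Assumption 1(ii), and that
$$\mathsf Ee^{\theta\|Y\|^2}\le e^{\theta\sigma^2(Y)}\quad\text{if }\theta\ge0\text{ and }\theta\sigma^2(Y)\le1.\tag{B.3}$$

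Let $Y$ be centred with $b=\sigma^2(Y)\in(0,\infty)$. We recall the scalar bound (cf. Vershynin, 2018, Proposition 2.5.2)
$$\mathsf Ee^{\langle h,Y\rangle}\le e^{b\|h\|^2},\qquad h\in\mathscr H.\tag{B.4}$$
It follows from (B.3) on using $e^v\le v+e^{v^2}$ if $b\|h\|^2\le1$, and $\langle h,Y\rangle\le b\|h\|^2/2+\|Y\|^2/(2b)$ otherwise.

The main step is that, for $U$ independent of $Y$ with $a=\sigma^2(U)<\infty$,
$$\sigma^2(U+Y)\le\sigma^2(U)+9\sigma^2(Y).\tag{B.5}$$
To see this, put $c=a+9b$ and $\theta=1/c+8b/c^2$. For fixed $x\in\mathscr H$, expand the square and apply the Cauchy–Schwarz inequality, (B.4) and (B.3):
$$\mathsf Ee^{\|x+Y\|^2/c}\le e^{\|x\|^2/c}\big(\mathsf Ee^{4\langle x,Y\rangle/c}\big)^{1/2}\big(\mathsf Ee^{2\|Y\|^2/c}\big)^{1/2}\le e^{\theta\|x\|^2+b/c}.$$
Since $a\le c$, we have $\theta a\le(a+8b)/c=1-b/c$. Integrating over $x=U$ and using (B.3) gives $\mathsf Ee^{\|U+Y\|^2/c}\le e^{\theta a+b/c}\le e$, which is (B.5).

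Adding one term at a time, (B.5) gives $\sigma(\sum_sw_s\eta_{i,s-j})\le3\sigma_0$ for every lag $j$. Therefore
$$\sigma\Big(\sum_sw_s\epsilon_{is}\Big)=\sigma\Big(\sum_j\mathbf A_{ij}\sum_sw_s\eta_{i,s-j}\Big)\le3\sigma_0\sum_ja_j\le3\sigma_0C_A.$$
Markov's inequality finishes the proof, with $K=9\sigma_0^2C_A^2$. $\square$

## Appendix C: On the reading of Assumption 1

In this appendix $H_0$ holds and $\xi_{NT}$ is the threshold of LLS. As in their model, the law of the errors does not depend on $T$.

**Proposition C.1.** *Let Assumption 1 hold, except possibly for (2.5). If $\widehat Z_{NT}\xrightarrow{d}L$ whenever $N,T\to\infty$ with $N\le T$, then (2.5) holds.*

**Proof.** By (2.4) and Fatou's lemma, $\widetilde\Omega$ still has finite trace. For a non-negative summable sequence $\beta$, put $L(\beta)=\sup_x\sum_k\beta_kB_k^2(x)$. For an absolute constant $M$,
$$\|L(\beta)-L(\beta')\|_{L_2}\le M\sum_k|\beta_k-\beta_k'|.\tag{C.1}$$

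Let $\lambda^N$ be the sequence of ordered eigenvalues of $\widetilde\Omega_N$. With $N$ fixed, the proof of Theorem 1(i) gives $\widehat Z_{NT}\xrightarrow{d}L(\lambda^N)$ as $T\to\infty$. Letting $T$ grow fast enough with $N$, we deduce from the hypothesis that $L(\lambda^N)\xrightarrow{d}L$. The second moments are bounded by (C.1), so $\mathsf EL(\lambda^N)\to\mathsf EL$.

The max–min principle on the span of $\psi_1,\dots,\psi_k$, together with (2.4), gives $\liminf_N\lambda_k^N\ge\lambda_k$. By dominated convergence, $\sum_k(\lambda_k-\lambda_k^N)^+\to0$. Put $\gamma_k^N=(\lambda_k^N-\lambda_k)^+$. Then (C.1) shows that $\mathsf EL(\lambda+\gamma^N)\to\mathsf EL$ as well.

With further independent bridges $B_k'$, the variable $L(\lambda+\gamma^N)$ has the law of
$$\sup_x\sum_k\Big\{\lambda_k^{1/2}B_k(x)+(\gamma_k^N)^{1/2}B_k'(x)\Big\}^2.$$
Evaluate this sum at the first maximiser $x^*$ of $\sum_k\lambda_kB_k^2$, which lies in $(0,1)$ almost surely and is independent of the $B_k'$. We obtain
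$$\mathsf EL(\lambda+\gamma^N)\ge\mathsf EL+\mathsf E\{x^*(1-x^*)\}\sum_k\gamma_k^N.$$
Hence $\sum_k\gamma_k^N\to0$. Thus $\sum_k|\lambda_k^N-\lambda_k|\to0$, and (2.5) follows. $\square$

Condition (2.5) can fail when the kernels converge only pointwise. On $\mathbb C=[0,1]$, take $\epsilon_{it}=\eta_{it}=W_{it}+r_{it}\phi_i$. Here the Brownian motions $W_{it}$ and symmetric signs $r_{it}$ are all independent, and the $\phi_i$ are functions of unit norm with disjoint supports. Parts (i) and (ii) of Assumption 1 are clear, and (iii) follows by expanding the fourth moment. The kernel $u\wedge v+N^{-1}\sum_{i\le N}\phi_i(u)\phi_i(v)$ tends to $u\wedge v$ everywhere, yet $\operatorname{tr}\widetilde\Omega_N=3/2$ and $\operatorname{tr}\widetilde\Omega=1/2$.

Nor can the bound on $a_0$ or the uniformity in (ii) be dropped. Let $\epsilon_{it}=s_ig_{it}$, where the $g_{it}$ are bounded, centred and i.i.d. with positive definite covariance. Let $s_i^2=\sqrt i$ if $i$ is a power of two, and $s_i=1$ otherwise. Placing $s_i$ in $\mathbf A_{i0}$ violates only the first convention, and placing it in $\eta_{it}$ violates only the second. For $N=T$, the largest power of two $i\le N$ has $|\epsilon_i|_T^2\ge\sqrt{N/2}\,|g_i|_T^2$. This exceeds $\xi_{NT}$ with probability tending to one, so $\widehat Z_{NT}$ diverges under $H_0$.
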